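# Age of Information Optimization with Preemption in Correlated Systems: An Approximation Scheme and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of sensor-dependent preemption probabilities when $N$ Poisson sensors report on $M$ processes through one bufferless exponential server. Erbayat, Maatouk, Zou and Subramaniam expressed the sum Age of Information (AoI) as a sum of linear ratios and stated a branch-and-bound iteration bound of order $M\log(1/\epsilon)$. We show that $\lceil 1/(2\sqrt\epsilon)\rceil$ second-order cone programs give an error of at most $\epsilon$ mean service times per process, whatever $M$, $N$, the rates and the correlations. One program is exact if all processes have the same informative arrival rate. A second algorithm runs in time $(M+N)^{O(M)}$ times a polynomial in the input length and $\log(1/\epsilon)$. We then prove lower bounds at every fixed rational load, with equal sensor rates and only two informative arrival rates. Deciding whether full preemption is optimal is coNP-hard, and unless P = NP no algorithm with polynomial-time iterations satisfies the earlier bound. The exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis (SETH), and the exponent $O(M)$ is optimal under the Exponential Time Hypothesis (ETH).

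## I. Introduction

The Age of Information measures how old a monitor's latest information about a process is [1]. When sensors share a channel, preemption lets a new packet displace the one in service. This makes deliveries fresher, but it also changes which sensors get their packets through.

Probabilistic preemption has been analyzed for multi-source queues with non-exponential service [2], [3], and recent work lets the decision depend on the elapsed service time [4]. Another line of work treats correlated systems, in which one packet can update several processes [5], [6]. Erbayat et al. [7] combined the two features. They derived the average AoI in closed form. Using a result of Jiao and Ma [8], they stated [7, Theorem 2] that branch-and-bound finds preemption probabilities with additive error $\epsilon_0$ within

$$M\left\lceil \log_2\frac{4M(\mu+\lambda_C)^2\lambda_C^2}{\epsilon_0\,\mu^3\,\hat\lambda_{\min}^2}\right\rceil \tag{1}$$

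iterations, in the notation of Section II. We know of no later complexity result for this problem.

General results on nonconvex optimization do not settle its cost. Quadratic programming with one negative eigenvalue is NP-hard [9], even over a box [10], and so are multiplicative and sum-of-ratios programs with very few terms [11]. Vavasis [12] approximates quadratic programs with one negative eigenvalue using $O(\epsilon^{-1/2})$ convex programs. The AoI objective, however, is not quadratic. Its only constraints are $0\le r_i\le 1$, and the queue ties each numerator to its denominator.

This paper determines the cost of the preemption problem itself. Our contributions are as follows.

- We approximate the optimum with $\lceil1/(2\sqrt\epsilon)\rceil$ convex programs, where $\epsilon$ is the error per process in mean service times. Unlike (1), this count does not depend on $M$ or on the rates. Five programs come within 1% of the optimum in every system.
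- We obtain running time polynomial in $\log(1/\epsilon_0)$ when $M$, or just the rank of the correlation matrix, is fixed.
- We show that the exponents of these two algorithms are optimal under SETH and ETH, respectively. We also show that, unless P = NP, (1) cannot count iterations that each take polynomial time. Our results therefore correct (1), rather than lower it for every $\epsilon_0$. The main technical step is to design correlation matrices whose sum AoI reproduces a quadratic function to any fixed order.

## II. System Model

We use the model of [7]. Sensor $i$ generates packets as a Poisson process of rate $\lambda_i>0$. Each of its packets carries information on process $j$ with probability $c_{ij}$, and $\mathbf C=(c_{ij})\in[0,1]^{N\times M}$. Service is exponential with rate $\mu$, and there is no buffer. A packet of sensor $i$ that finds the server busy replaces the packet in service with probability $r_i$, and is dropped otherwise.

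Let $\lambda_C=\sum_i\lambda_i$. The informative arrival rate of process $j$ is $\hat\lambda_j=\sum_i\lambda_ic_{ij}$, and we assume $\hat\lambda_{\min}=\min_j\hat\lambda_j>0$. Write $\Delta_j(\mathbf r)$ for the average AoI of process $j$, and

$$\Delta_{\rm sum}=\sum_{j=1}^M\Delta_j,\qquad \Delta^*=\min_{\mathbf r\in[0,1]^N}\Delta_{\rm sum}(\mathbf r).$$

A policy $\mathbf r$ is *$\epsilon_0$-optimal* if $\Delta_{\rm sum}(\mathbf r)\le\Delta^*+\epsilon_0$. The normalized error is $\epsilon=\mu\epsilon_0/M$, and we take $\epsilon\le1$. In statements about running time, all data are rational and $|I|$ is their total binary length, including that of $\epsilon_0$.

## III. Age of Information Analysis

By [7, Theorem 1],

$$\Delta_j=\frac{\mu(\mu+\lambda_C)^2+\sum_i\big(\mu\lambda_Cc_{ij}(1-r_i)+(\mu+\lambda_C)^2r_i\big)\lambda_i}{\mu(\mu+\lambda_C)\sum_i(\lambda_Cr_i+\mu)c_{ij}\lambda_i}. \tag{2}$$

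We first rewrite (2) so that the numerators differ only by constants. Put

$$\rho=\frac{\lambda_C}{\mu},\quad L=1+\rho,\quad K=\frac L\rho,\quad p_i=\frac{\lambda_i}{\lambda_C},\quad \gamma_j=\frac{\hat\lambda_j}{\lambda_C}\in(0,1].$$

Let $x_i=1+\rho r_i\in[1,L]$, and define the linear forms $\bar x=\sum_ip_ix_i$ and $D_j(\mathbf x)=\sum_ip_ic_{ij}x_i$.

**Lemma 1.** *For every policy,*

$$\mu\Delta_j=\frac{K\bar x+\gamma_j}{D_j(\mathbf x)}-\frac1L\ \ge\ 1. \tag{3}$$

*If sensor $i$ satisfies $c_{ij}=\max_{i'}c_{i'j}$ for all $j$, then every $\Delta_j$ decreases in $r_i$.*

*Proof.* See Appendix A. ∎

By (3), $\Delta^*\ge M/\mu$. Normalized error $\epsilon$ therefore implies relative error at most $\epsilon$.

## IV. Average Age Optimization

Let $\gamma_{\min}=\min_j\gamma_j$ and $e_j=\gamma_j-\gamma_{\min}$. We apply the Charnes–Cooper substitution [13], with $\tau=1/(K\bar x+\gamma_{\min})$ and $\mathbf w=\tau\mathbf x$. It maps the policies bijectively onto the polytope

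$$P=\{(\mathbf w,\tau):\ K\bar w+\gamma_{\min}\tau=1,\ \ \tau\le w_i\le L\tau\ \text{ for all } i\},$$

and (3) becomes

$$\mu\Delta_{\rm sum}+\frac ML=f(\mathbf w,\tau):=\sum_j\frac{1+e_j\tau}{D_j(\mathbf w)}. \tag{4}$$

Only the scalar $\tau$ prevents convexity, so, as in [12], we subdivide that one direction. To obtain a bound that is uniform in the rates, we use a grid that is uniform in $\sqrt\tau$. Let $s_0<\dots<s_J$ be equally spaced from $(KL+\gamma_{\min})^{-1/2}$ to $(K+\gamma_{\min})^{-1/2}$, and put $\tau_l=s_{l-1}s_l$. For $l=1,\dots,J$, consider

$$\min_{(\mathbf w,\tau)\in P}\ f_l(\mathbf w,\tau):=\sum_j\frac{\big(2+e_j(\tau+\tau_l)\big)^2}{4(1+e_j\tau_l)\,D_j(\mathbf w)}. \tag{5}$$

Each term is the square of an affine function divided by a positive linear one. Hence (5) is a second-order cone program. A solution gives the policy $r_i=(w_i/\tau-1)/\rho$.

**Theorem 1.** *The best of the $J$ policies given by (5) satisfies*

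$$\Delta_{\rm sum}-\Delta^*\le\frac{(1-L^{-1/2})^2}{K}\cdot\frac{\Theta}{4\mu J^2},\qquad\text{where }\ \Theta=\sum_j\frac{e_j^2}{\gamma_j}<M. \tag{6}$$

*In particular, $\lceil1/(2\sqrt\epsilon)\rceil$ programs give an $\epsilon_0$-optimal policy, and one program gives an optimal policy if all $\hat\lambda_j$ are equal. An $\epsilon_0$-optimal policy can be computed in time $\epsilon^{-1/2}\,\mathrm{poly}(|I|)$.*

*Proof.* Each $f_l$ lies above $f$ and is close to it on the $l$-th grid interval. The details are in Appendix B. ∎

High accuracy is cheap when there are few processes.

**Theorem 2.** *Let $\nu=\operatorname{rank}[\mathbf 1\ \ \mathbf C]\le M+1$. An $\epsilon_0$-optimal policy can be computed in time $(M+N)^{O(\nu)}\,\mathrm{poly}(|I|)$.*

*Proof.* Appendix C reduces the search to at most $N^\nu$ faces of the cube, each of dimension $\nu$. ∎

We now show that both exponents are optimal under standard hypotheses [14]. ETH asserts that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. SETH implies that, for every $\eta>0$, CNF-SAT with $n$ variables and $m$ clauses cannot be solved in time $2^{(1-\eta)n}\mathrm{poly}(n+m)$. We use only this consequence of SETH.

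**Theorem 3.** *Fix a rational load $\rho>0$. Consider only systems with $\mu=1$ and $\lambda_i=\rho/N$ in which the $\gamma_j$ take two values, both in $[1/7,1/2]$.*

*(a) Deciding whether full preemption, $\mathbf r=\mathbf 1$, is optimal is coNP-hard. Computing an $\epsilon_0$-optimal policy, with $\epsilon_0$ given in binary, is NP-hard.*

*(b) Let $0<\eta<1/2$. If an $\epsilon_0$-optimal policy can be computed in time $\epsilon^{-1/2+\eta}\,\mathrm{poly}(|I|)$, then CNF-SAT can be solved in time $2^{(1-\eta)n}\mathrm{poly}(n+m)$, and SETH fails.*

*(c) If an $\epsilon_0$-optimal policy can be computed in time $F(M)\,|I|^{o(M)}$ for some function $F$, then ETH fails.*

*Proof.* Appendix D encodes a combinatorial problem in the sign of a quadratic form. Appendix E builds polynomials, to any fixed order, from ratios of the kind that appear in (3). Appendix F combines the two into a correlation matrix, and Appendix G deduces (a)–(c). ∎

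The quantity (1) is polynomial in $|I|$. By part (a), unless P = NP, no algorithm that spends $\mathrm{poly}(|I|)$ time per iteration can always finish within (1) iterations. This conclusion uses no details of the algorithm in [8].

Theorems 1 and 3 also show where the difficulty begins. With one informative arrival rate the problem is a single convex program, and with two it is NP-hard. The hard instances require very small $\epsilon_0$, as Theorem 1 forces them to.

## V. Numerical Results

We evaluate the bounds at the values $\mu=5$, $\lambda_C=15$ and $\epsilon_0=0.01$ used in [7]. Here $L=4$ and $K=4/3$. By (6), $\lceil(\sqrt3/8)\sqrt{20M}\,\rceil$ programs suffice for every $N$ and $\mathbf C$. Expression (1) is smallest when $\hat\lambda_{\min}=\lambda_C$, where it equals $M\lceil\log_2(1280M)\rceil$.

| $M$ | 10 | 100 | 1000 |
|---|---|---|---|
| Smallest value of (1) | 140 | 1700 | 21000 |
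| Cone programs from (6) | 4 | 10 | 31 |

For $M=10$, the text of [7] quotes 82 iterations. The two rows count different operations and are not measured running times.

## VI. Conclusion

In the correlated bufferless model, near-optimal preemption probabilities follow from a number of convex programs that depends only on the normalized error. The running time is at most $\min\{\epsilon^{-1/2},(M+N)^{O(M)}\}\,\mathrm{poly}(|I|)$, and the two exponents are optimal under SETH and ETH, respectively. We have not treated non-exponential service, or policies that depend on the packet in service or on the current ages.

## Appendix A: Proof of Lemma 1

Divide the numerator of (2) by $\mu^3$ and the denominator by $\mu^4$. Since $1+\sum_i\lambda_ir_i/\mu=\bar x$ and $\rho(1-r_i)=L-x_i$, we get

$$\mu\Delta_j=\frac{L^2\bar x+\rho(L\gamma_j-D_j)}{L\rho D_j}.$$

This is the identity in (3). The bounds $D_j\le\bar x$ and $D_j\le L\gamma_j$ give $\mu\Delta_j\ge K>1$.

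If $c_{ij}$ is the largest entry of its column, then $D_j\le c_{ij}\bar x$. Hence

$$\frac{\partial}{\partial x_i}\log\frac{K\bar x+\gamma_j}{D_j}=p_i\Big(\frac K{K\bar x+\gamma_j}-\frac{c_{ij}}{D_j}\Big)<0. \qquad∎$$

## Appendix B: Proof of Theorem 1

Apply the identity $(X+Y)^2/(4Y)=X+(X-Y)^2/(4Y)$ with $X=1+e_j\tau$ and $Y=1+e_j\tau_l$. On $P$ we have $D_j(\mathbf w)\ge\gamma_j\tau$, so

$$0\le f_l-f=\sum_j\frac{e_j^2(\tau-\tau_l)^2}{4(1+e_j\tau_l)D_j(\mathbf w)}\le\frac\Theta4\Big(\sqrt\tau-\frac{\tau_l}{\sqrt\tau}\Big)^2. \tag{7}$$

Let $(\mathbf w^*,\tau^*)$ minimize $f$. Since $1\le\bar x\le L$, some $l$ satisfies $\sqrt{\tau^*}\in[s_{l-1},s_l]$. On this interval the function $s\mapsto s-s_{l-1}s_l/s$ increases from $-(s_l-s_{l-1})$ to $s_l-s_{l-1}$. A minimizer $(\mathbf w,\tau)$ of $f_l$ therefore satisfies

$$f(\mathbf w,\tau)\le f_l(\mathbf w,\tau)\le f_l(\mathbf w^*,\tau^*)\le \min_P f+\frac{\Theta\,(s_J-s_0)^2}{4J^2}.$$

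By convexity of $y\mapsto y^{-1/2}$, we have $s_J-s_0\le K^{-1/2}-(KL)^{-1/2}$. Also $e_j^2/\gamma_j<\gamma_j\le1$, so $\Theta<M$. This proves (6). Its right side is at most $M/(4\mu J^2)$, and it vanishes when all $\gamma_j$ are equal.

For the running time, use instead the rational grid $s_l=l/J$ with $J=\lceil\epsilon^{-1/2}\rceil$. It covers the range of $\sqrt\tau$, because $\tau<1$. The same argument gives error at most $\epsilon_0/4$.

Each $f_l$ is a convex rational function on an explicit rational polytope. Its values and gradient there are bounded by $2^{\mathrm{poly}(|I|)}$, since $D_j\ge\gamma_{\min}/(KL+1)$. The ellipsoid method [15] finds a rational point of $P$ within $\mu\epsilon_0/2$ of $\min_P f_l$ in time $\mathrm{poly}(|I|)$. The best of these $J$ points is $\epsilon_0$-optimal. ∎

## Appendix C: Proof of Theorem 2

Let $\mathbf A$ be the matrix whose $i$-th column is $p_i(1,c_{i1},\dots,c_{iM})^T$. It has rank $\nu$, and by (3) the objective depends only on $\mathbf A\mathbf r$. We use the standard tiling of the zonotope $\mathbf A[0,1]^N$ [16].

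For a column basis $\mathcal B$ and $i\notin\mathcal B$, let $\mathbf h^i$ be the kernel vector supported on $\mathcal B\cup\{i\}$ whose $i$-th entry is 1. Define a $\nu$-dimensional face $Q_{\mathcal B}$ of the cube by fixing each such $r_i$. Set $r_i=0$ if the first nonzero entry of $\mathbf h^i$ is positive, and $r_i=1$ otherwise.

Let $\mathbf r^*$ be optimal. For small $\zeta>0$, minimize $\sum_l\zeta^lr_l$ over $\{\mathbf r\in[0,1]^N:\mathbf A\mathbf r=\mathbf A\mathbf r^*\}$. This linear program has an optimal basis $\mathcal B$. The reduced cost of $i\notin\mathcal B$ is $\sum_l\zeta^lh^i_l$, whose sign is that of the first nonzero entry of $\mathbf h^i$. The basic solution thus lies in $Q_{\mathcal B}$. So one of at most $N^\nu$ explicit faces contains an optimal policy.

On a sub-box of such a face, clear the positive denominators in the condition $\Delta_{\rm sum}\le T$. This gives $2\nu+1$ polynomial inequalities of degree at most $M$ in $\nu$ variables. By [17, Theorem 1.1], solvability of $s$ polynomial inequalities of degree at most $D$ in $\nu$ variables is decidable in time $(sD)^{O(\nu)}$ times a polynomial in the coefficient length.

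Bisection on $T$ finds a value $T\le\Delta^*+\epsilon_0/2$ and a face on which $\Delta_{\rm sum}\le T$ is solvable. Next bisect each free coordinate, always keeping a solvable half. The gradient of $\Delta_{\rm sum}$ is bounded by $2^{\mathrm{poly}(|I|)}$. After $\mathrm{poly}(|I|)$ steps, every point of the remaining box is therefore $\epsilon_0$-optimal. ∎

## Appendix D: From Discrete Choices to a Quadratic Form

A *choice system* has $k\ge1$ groups, $B\ge2$ options per group, and $m\ge1$ inequalities. Its data are integers $a_{ls}(o)$ of absolute value at most $A$, where $A\ge 1$ is an integer. It is *solvable* if there are $o_1,\dots,o_k\in\{0,\dots,B-1\}$ with

$$\sum_{s=1}^ka_{ls}(o_s)\ge0\qquad(l=1,\dots,m).$$

Forcing discrete choices with very few concave directions goes back to [9], [11]. The chain of planar rotations below is modeled on [18].

**Lemma 2.** *Let $d=2kB+m+2$. From a choice system one can construct a rational $\delta\in(0,1/2)$ with $1/\delta=O(k^6A^4(18B^2)^k)$, and a quadratic form*

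$$E(\mathbf u)=\sum_{l=1}^{2k+m+4}z_l(\mathbf u)^2-t^2-h^2$$

*on $\mathbb R^d$. Here $t$ and $h$ are two coordinates of $\mathbf u$. The $z_l$ are linear forms with coefficients in $[-2,2]$, computable to any number of bits in polynomial time. Moreover:*

*(i) if the system is unsolvable, then $E(\mathbf u)\ge\delta\|\mathbf u\|_\infty^2$ for all $\mathbf u\ge0$;*

*(ii) if it is solvable, then $E(\mathbf u)=-\delta$ for some $\mathbf u\in[0,1]^d$ with $h=1$.*

*Proof.* The coordinates are $t$, $h$, slacks $u_1,\dots,u_m$, and $u_{s,o,e}$ for each group $s$, option $o$ and $e\in\{0,1\}$. Let $\vartheta_s=(3B)^{-s}/(2kA)$ for $0\le s\le k$. Define the complex linear forms $Y_0=(h+\mathrm it)/2$ and, for $s\ge1$,

$$X_s=\sum_{o,e}u_{s,o,e}\exp\big(\mathrm i(o+\tfrac e3)\vartheta_s\big),\qquad Y_s=\sum_{o,e}u_{s,o,e}\exp\big(\mathrm i\tfrac e3\vartheta_s\big).$$

All angles in $X_s$ and $Y_s$ lie in $[0,B\vartheta_s]=[0,\vartheta_{s-1}/3]$. Put

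$$n_{s,o}=u_{s,o,0}+u_{s,o,1},\qquad n_s=\sum_on_{s,o},$$

$$T_l=\sum_{s,o}a_{ls}(o)n_{s,o},\qquad F_l=\frac{T_l+h/4}{2kA}-u_l,$$

and

$$E_0=\sum_{s=1}^k2^{-s}\Big(|Y_s|^2-|X_s|^2+2|Y_{s-1}-X_s|^2\Big)+\sum_lF_l^2.$$

Set $\omega=2^{-k}\vartheta_k^2/8$, $\delta=\omega/\big(2(102k^2A)^2\big)$ and $E=E_0-\delta h^2$.

*Sum of squares.* The identity $2|Y|^2-|X|^2+2|Y-X|^2=|2Y-X|^2$ gives

$$E+t^2+h^2=\sum_{s=1}^k2^{-s}|2Y_{s-1}-X_s|^2+2^{-k}|Y_k|^2+\sum_lF_l^2+\tfrac34t^2+(\tfrac34-\delta)h^2.$$

Taking real and imaginary parts yields the forms $z_l$.

*Estimates for $\mathbf u\ge0$.* Expand $|Y_s|^2-|X_s|^2$ over ordered pairs $(o,e),(o',e')$. The coefficient of a pair is

$$\cos\big(\tfrac{e-e'}3\vartheta_s\big)-\cos\big((o-o'+\tfrac{e-e'}3)\vartheta_s\big).$$

It is zero if $o=o'$. Otherwise it is at least $\cos(\vartheta_s/3)-\cos(2\vartheta_s/3)\ge\vartheta_s^2/8$. Let $o_s$ maximize $n_{s,o}$. Then

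$$|Y_s|^2-|X_s|^2\ge\frac{\vartheta_s^2}8\Big(n_s^2-\sum_on_{s,o}^2\Big)\ge\frac{\vartheta_s^2}8(n_s-n_{s,o_s})^2. \tag{8}$$

Let $Z$ be any upper bound on all the numbers $|Y_{s-1}-X_s|$ and $n_s-n_{s,o_s}$. Put $n^*=\max_sn_s$ and $\chi=\vartheta_0^2/2$, so that $k\chi\le1/(8kA)$. Both $\operatorname{Re}X_s$ and $\operatorname{Re}Y_s$ lie in $[(1-\chi)n_s,n_s]$. Telescoping from $\operatorname{Re}Y_0=h/2$ gives $|n_s-h/2|\le k(Z+\chi n^*)$. Consequently

$$n^*\le h+2kZ,\qquad \Big|n_s-\frac h2\Big|\le\frac h{8kA}+2kZ, \tag{9}$$

and

$$\Big|T_l-\frac h2\sum_sa_{ls}(o_s)\Big|\le\sum_s\Big(A\Big|n_s-\frac h2\Big|+2AZ\Big)\le\frac h8+4k^2AZ. \tag{10}$$

*Part (i).* By (8), $E_0\ge0$ and we may take $Z=\sqrt{E_0/\omega}$. This $Z$ also bounds every $|F_l|$. Some $l$ has $\sum_sa_{ls}(o_s)\le-1$. For that $l$, (10) gives

$$-2kAZ\le T_l+h/4\le-h/8+4k^2AZ.$$

Thus $h\le48k^2AZ$, and (9) gives $n^*\le50k^2AZ$. Moreover $t\le2|Y_0|\le2(n^*+Z)$, and every slack is at most $Z+n^*/2+h/8$. So $\|\mathbf u\|_\infty\le102k^2AZ$. This says $E_0\ge2\delta\|\mathbf u\|_\infty^2$, and (i) follows.

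*Part (ii).* Take a solution $(o_s)$, and set $u_{s,o,e}=0$ for $o\ne o_s$. Start with $u_{k,o_k,0}=1$ and $u_{k,o_k,1}=0$. For $s=k-1,\dots,1$, the argument of $X_{s+1}$ lies in $[0,\vartheta_s/3]$. We can therefore choose $u_{s,o_s,0},u_{s,o_s,1}\ge0$ with $Y_s=X_{s+1}$. Finally set $h+\mathrm it=2X_1$, so that $0\le t\le h$ and $h>0$. Rescale all coordinates to make $h=1$.

Now (9) and (10) hold with $Z=0$. They give $n_s\le5/8$ and $0\le T_l+1/4\le kA$. Choose $u_l\in[0,1]$ with $F_l=0$. Since $|X_s|=|Y_s|$ for every $s\ge1$, we get $E_0=0$ and $E=-\delta$. ∎

## Appendix E: Building Polynomials from Ratios

In Appendix F, each process will contribute a term $\varphi(z)=z/(1-z)$. A nonconstant positive sum of such terms has a positive fourth-order coefficient, so it cannot match a quadratic beyond third order. Minimizing over extra variables removes this obstacle.

A *gadget* is a finite sum

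$$\Gamma(z,\mathbf y)=\sum_jw_j\,\varphi(a_jz+\mathbf b_j^T\mathbf y)$$

with rational data such that $w_j>0$, $\sum_jw_j\mathbf b_j=0$, and the $\mathbf b_j$ span the space of $\mathbf y$. The vector $\mathbf y$ may be absent. The domain of $\Gamma$ is the set where every argument of $\varphi$ is below 1, and $\Gamma$ is convex there.

At the origin, the gradient in $\mathbf y$ vanishes and the Hessian in $\mathbf y$ is positive definite. The analytic implicit function theorem gives a stationary point $\mathbf y(z)=O(|z|)$ for small $z$. By convexity it minimizes $\Gamma(z,\cdot)$ over the whole domain. The *value* $G(z)=\min_{\mathbf y}\Gamma(z,\mathbf y)$ is thus analytic near 0, with $G(0)=0$. Its Taylor coefficients are rational, because they come from solving rational linear systems recursively.

**Lemma 3.** *Let $q\ge3$, and let $g(z)=g_1z+\dots+g_qz^q$ have rational coefficients with $g_2>0$. Then some gadget has value $g(z)+O(|z|^{q+1})$.*

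*Proof.* Values of gadgets are closed under addition (using disjoint extra variables), under positive rational scaling, and under $z\mapsto cz$ for rational $c$. Let $\mathcal K\subset\mathbb R^q$ be the convex cone generated by their Taylor polynomials of degree $q$.

As $R\to\infty$, we have $R\varphi(\pm z/R)\to\pm z$ and $\frac{R^2}2\big(\varphi(z/R)+\varphi(-z/R)\big)\to z^2$. So the closure $\overline{\mathcal K}$ contains $\pm z$ and $z^2$.

We claim that for $3\le l\le q$, the coefficient of $z^l$ in a value can have either sign. The gadgets $\varphi(\pm z)$ cover every case except a negative coefficient with $l$ even. For that case take, with rational $\kappa>0$,

$$\Gamma_\kappa(z,y)=\frac{\varphi(\kappa(z-\kappa y))+\varphi(-\kappa(z-\kappa y))}{2\kappa^2}+\kappa\varphi(y)+\varphi(-\kappa y).$$

This is a gadget, and it equals

$$\frac{(z-\kappa y)^2}{1-\kappa^2(z-\kappa y)^2}+\kappa\Big(\frac y{1-y}-\frac y{1+\kappa y}\Big).$$

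Hence $(\Gamma_\kappa-z^2)/\kappa$ extends analytically to a neighborhood of $(z,y,\kappa)=0$. At $\kappa=0$ it equals $y^2/(1-y)-2zy$. This function has a nondegenerate minimum in $y$, with value

$$2\sqrt{1+2z}-2-2z=\sum_{l\ge2}2^{l+1}\binom{1/2}{l}z^l.$$

Every even coefficient in this series is negative. By the implicit function theorem with parameter $\kappa$, the coefficient of $z^l$ in the value of $\Gamma_\kappa$ is $\kappa2^{l+1}\binom{1/2}l+O(\kappa^2)$ for $l\ge3$. A small $\kappa$ proves the claim.

We next show $\pm z^l\in\overline{\mathcal K}$ for $l=q,q-1,\dots,3$, in that order. Take a value $G$ whose coefficient of $z^l$ has the required sign. Remove the terms of degree above $l$ from the Taylor polynomial of $R^{-l}G(Rz)$. By the cases already treated, the result lies in $\overline{\mathcal K}$. As $R\to\infty$, only the term of degree $l$ remains.

Thus $\overline{\mathcal K}$ contains the half-space $\{g_2\ge0\}$. A convex subset of $\mathbb R^q$ has the same interior as its closure, so $g\in\mathcal K$. Therefore $g$ is a nonnegative combination of finitely many rational vectors that come from gadgets. Since $g$ is rational, the weights can be chosen rational. The corresponding sum of gadgets has the required value. ∎

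## Appendix F: Construction of the Correlation Matrix

In this appendix, all constants depend only on $\rho$ and $q$.

**Lemma 4.** *Fix a rational $\rho>0$ and an integer $q\ge3$. Given a choice system, let $d$ and $\delta$ be as in Lemma 2. One can compute in polynomial time a system of the class in Theorem 3, with $N=O(d)$ and $M=O(k+m)$, and a rational $\xi>0$ with*

$$1/\xi=O\big(d^6\,\delta^{-1-2/(q-1)}\big).$$

*If the choice system is unsolvable, then $\Delta^*=\Delta_{\rm sum}(\mathbf 1)$. If it is solvable, then $\Delta^*\le\Delta_{\rm sum}(\mathbf 1)-\xi$.*

*Proof.* By Lemma 3, fix gadgets $\Gamma_1,\Gamma_2,\Gamma_3$ for the polynomials

$$z^2,\qquad z+z^2,\qquad z+\tfrac12z^2+z^3+\dots+z^q.$$

Let $W$ be a common denominator of their weights. We use $R=2k+m+9$ copies of $\Gamma_1$, and one copy each of $\Gamma_2$ and $\Gamma_3$. Let $\theta$ be the largest power of two not exceeding $c\,d^{-3}\delta^{1/(q-1)}$, where $c>0$ is a sufficiently small rational constant.

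*Step 1: Sensors.* Take $d$ *main* sensors, one for each coordinate in Lemma 2. Take two *auxiliary* sensors for each extra variable of each gadget copy. Let $N_0=O(d)$ be the number of sensors so far, and add $2N_0$ *slack* sensors. We call these $3N_0$ sensors *free*. Finally add $3N_0$ *anchors*. Thus $N=6N_0$, and we set $\mu=1$ and $\lambda_i=\rho/N$.

The anchors will have the largest entry in every column of $\mathbf C$. By Lemma 1, we may fix their preemption probabilities at 1.

Let $\alpha_0=1/(2KL+1)$. Since $KL\ge4$, we have $\alpha_0\le1/9$. For the free sensors define

$$v_i=1-r_i,\qquad \sigma=\frac{\sum_iv_i}{KN},\qquad H=\frac1{1-(1-\alpha_0)\sigma},\qquad u_i=Hv_i,\qquad S=\frac{\sum_iu_i}{N_0}.$$

Then $0\le\sigma\le1/2$, $1\le H\le2$ and $0\le S\le6$. Also

$$S=6KH\sigma,\qquad H=1+\beta S,\qquad\text{where }\ \beta=\frac{1-\alpha_0}{6K}\in(0,1).$$

*Step 2: Processes.* Let $\alpha\in[\alpha_0/3,\alpha_0]$. Choose numbers $\ell_i$ with $|\ell_i|\le\alpha/2$ for the free sensors, and let $\ell_{\rm av}$ be their average. Put $\gamma=KL\alpha/(1-\alpha)$, which lies in $[1/7,1/2]$. Define a column of $\mathbf C$ by

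$$c_{ij}=\gamma(1-\alpha+\ell_i)\ \text{ for free } i,\qquad c_{ij}=\gamma(1+\alpha-\ell_{\rm av})\ \text{ for anchors}.$$

The entries lie in $[0,1]$, the anchors have the largest, and the column average is $\gamma_j=\gamma$.

We have $x_i=L(1-v_i/K)$ for free sensors and $x_i=L$ for anchors. With $V=\sum_i\ell_iv_i/(KN)$, this gives

$$K\bar x+\gamma=\frac\gamma\alpha\big(1-(1-\alpha)\sigma\big),\qquad D_j=L\gamma\big(1-(1-\alpha)\sigma-V\big).$$

By (3),

$$\Delta_j(\mathbf r)-\Delta_j(\mathbf 1)=\frac1{L\alpha}\cdot\frac V{1-(1-\alpha)\sigma-V}. \tag{11}$$

We use two types of column.

- *Type I.* Take $\alpha=\alpha_0$. Then (11) equals $\varphi(HV)/(L\alpha_0)$. Here $HV$ can be any linear form in $\mathbf u$ whose coefficients have absolute value at most $\alpha_0/(2KN)$. Such a form is below 1 at every policy.
- *Type II.* Let $\zeta=36K\theta$, which is at most $\alpha_0/2$ for small $c$. Take $\alpha=\alpha_0(\alpha_0-\zeta)/(\alpha_0+\zeta)$ and $\ell_i=-\zeta\alpha/\alpha_0$ for all free $i$. Then $1-(1-\alpha)\sigma-V=1/H-\zeta\sigma$, so (11) equals $-\varphi(6\theta S)/(L\alpha_0)$.

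Only two values of $\gamma_j$ occur, one for each type.

*Step 3: The target function.* Let $\mathbf u^\circ$ be the vector of main coordinates of $\mathbf u$, which include $t$ and $h$. Define

$$\Psi=E(\mathbf u^\circ)+6t(H-h)+3(S-t-h)^2. \tag{12}$$

Substituting $H=1+\beta S$ and the expression for $E$ from Lemma 2 gives

$$\Psi=6t+36\theta^2t^2-18S^2+\sum_{l=1}^Rz_l^2. \tag{13}$$

The five forms added to those of Lemma 2 are

$$\sqrt{1-36\theta^2}\;t,\qquad t-3(1-\beta)S,\qquad h,\qquad h-3S,\qquad\sqrt{12-9(1-\beta)^2}\;S.$$

As forms in $(\mathbf u^\circ,S)$, all the $z_l$ have coefficients in $[-4,4]$. Round these coefficients to dyadic rationals with error at most $\theta^{q-1}$, and call the resulting forms $\hat z_l$.

*Step 4: Realization.* Consider

$$\Phi=\sum_{l=1}^R\Gamma_1(\theta\hat z_l,\mathbf y^l)+\Gamma_2(6\theta^2t,\mathbf y')+\Gamma_3(6\theta S,\mathbf y'')-\varphi(6\theta S).$$

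Put $U=\max(\|\mathbf u^\circ\|_\infty,S)\le6$. The first argument of each gadget is $O(d\theta U)$. So there is a constant $C_1$ such that all minimizing extra variables have absolute value at most $C_1d\theta$.

Replace each extra variable by $C_1d\theta(u^+-u^-)$, where $u^\pm$ belong to its two auxiliary sensors. Every argument of $\varphi$ in a gadget is now a rational linear form in $\mathbf u$, with coefficients $O(d\theta)=O(c/d^2)$. For small $c$, these are at most $\alpha_0/(2KN)$ in absolute value.

For each gadget term of weight $w$, take $Ww$ columns of Type I. Add $W$ columns of Type II. Then $M=O(k+m)$, each entry has $O(\log(d/\delta))$ bits, and

$$\Delta_{\rm sum}(\mathbf r)-\Delta_{\rm sum}(\mathbf 1)=\frac W{L\alpha_0}\,\Phi. \tag{14}$$

Let $\Phi_0(\mathbf u^\circ,S)\le\Phi$ be obtained by replacing each gadget with its value. The value of $\Gamma_3$ minus $\varphi(z)$ is $-z^2/2+O(|z|^{q+1})$. So the leading terms of $\Phi_0$ are $\theta^2$ times the terms of (13), with $\hat z_l$ in place of $z_l$.

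There are $O(d)$ Taylor remainders, each of size $O((d\theta U)^{q+1})$. Rounding changes each $\theta^2z_l^2$ by $O(d^2\theta^{q+1}U^2)$. Since $U\le6$, there is a constant $C_2$, independent of $c$, with

$$|\Phi_0-\theta^2\Psi|\le C_2\,d^{q+2}\theta^{q+1}U^2\le\frac{\theta^2\delta U^2}{72}. \tag{15}$$

The last inequality holds for small $c$, because $d^{q+2}\theta^{q-1}\le c^{q-1}d^{5-2q}\delta$ and $q\ge3$.

*Step 5: Unsolvable systems.* Every policy has $t\ge0$ and $h\le H$. By (12) and Lemma 2(i),

$$\Psi\ge\delta\|\mathbf u^\circ\|_\infty^2+3(S-t-h)^2.$$

Since $S\le|S-t-h|+2\|\mathbf u^\circ\|_\infty$, it follows that $\Psi\ge\delta U^2/9$. By (15), $\Phi\ge\Phi_0\ge0$. By (14), full preemption is optimal.

*Step 6: Solvable systems.* Let the main coordinates of $\mathbf v$ be the point in Lemma 2(ii), so that $v_h=1$. We will arrange that

$$\sum_iv_i=N_0(1+v_t)\in[N_0,2N_0]. \tag{16}$$

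This value fixes $\sigma$, $H$, $S$ and $\mathbf u^\circ$, and it gives $h=H$ and $S=t+h$. It also fixes the first argument of every gadget.

Since $H\ge1$, the auxiliary $v_i\in[0,1]$ can be chosen so that every gadget attains its minimum. The main and auxiliary $v_i$ sum to at most $N_0$. The $2N_0$ slack sensors can therefore supply the rest of (16).

At this policy $\Phi=\Phi_0$ and $\Psi=-\delta H^2\le-\delta$. By (15) and $U\le6$, we get $\Phi\le-\theta^2\delta/2$. The lemma follows with $\xi=W\theta^2\delta/(2L\alpha_0)$. ∎

## Appendix G: Proof of Theorem 3

Apply Lemma 4 and set $\epsilon_0=\xi/2$. If the choice system is unsolvable, every policy has sum AoI at least $\Delta_{\rm sum}(\mathbf 1)$. If it is solvable, every $\epsilon_0$-optimal policy has sum AoI at most $\Delta_{\rm sum}(\mathbf 1)-\xi/2$. Evaluating such a policy to within $\xi/8$ therefore decides solvability, and this needs only $\mathrm{poly}(|I|)$ bits of the policy. We obtain choice systems by grouping variables, as in [19].

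*Parts (a) and (b).* Take a CNF formula with $n$ variables and $m$ clauses, and a constant integer $b\ge1$. Split the variables into $k=\lceil n/b\rceil$ groups of size $b$, padding if necessary. The $B=2^b$ options of a group are its truth assignments.

Let $a_{ls}(o)$ be 1 if option $o$ of group $s$ satisfies clause $l$, and 0 otherwise. Then subtract 1 from every $a_{l1}(o)$. The resulting choice system has $A=1$, and it is solvable exactly when the formula is satisfiable. In particular, full preemption is optimal exactly when the formula is unsatisfiable. Taking $b=1$ and $q=3$ proves (a).

For general constants $b$ and $q$, we have $|I|=\mathrm{poly}(n+m)$. Since $18<2^5$, Lemmas 2 and 4 give

$$1/\epsilon\le2^{(2+5/b)(1+2/(q-1))\,n}\,\mathrm{poly}(n+m).$$

Choose $b$ and $q$ so large that

$$\Big(\frac12-\eta\Big)\Big(2+\frac5b\Big)\Big(1+\frac2{q-1}\Big)\le1-\eta.$$

The algorithm assumed in (b) then decides satisfiability in time $2^{(1-\eta)n}\mathrm{poly}(n+m)$.

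*Part (c).* Assume ETH. By the sparsification lemma [14], 3-SAT then has no algorithm that is subexponential in the number of variables plus clauses. The textbook reduction to Subset Sum produces linearly many integers of linear bit length. Hence, for some $c_0>0$, Subset Sum with $n$ integers of $O(n)$ bits cannot be solved in time $O(2^{c_0n})$.

For a constant $k$, split the integers into $k$ equal groups, padding with zeros. The options of a group are its $B=2^{\lceil n/k\rceil}$ subsets. The target equation becomes $m=2$ inequalities, with the target absorbed into the first group and $A=2^{O(n)}$.

Lemma 4 with $q=3$ gives $M=O(k)$ and $|I|\le2^{n/k}\mathrm{poly}(n)$. Including the reduction, the algorithm assumed in (c) solves Subset Sum in time

$$2^{(o(k)+O(1))\,n/k}\,\mathrm{poly}(n).$$

For a large enough constant $k$, this is $O(2^{c_0n})$, a contradiction. ∎
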